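# Product-Form Policies Are Near-Optimal and Learnable in Polynomial Time in Closed Multiclass Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-aware gradient methods learn within a class of policies whose stationary distributions have product form. We ask how much is lost by staying in this class, and whether a good member can be found efficiently without a good initialization. We answer both questions for closed multiclass queueing networks with preemptive multi-server stations, in which every job moves through its own Markov decision process.

Let $\gamma_s$ be the utilization at which an M/M/$s$ queue holds $s$ jobs on average, so that $\gamma_1=1/2$ and $\gamma_s\ge \sqrt s/(1+\sqrt s)$. With $s$ servers per station, product-form policies give all jobs simultaneously any fraction below $\gamma_s$ of their throughputs under any dynamic routing and scheduling policy. When service rates and routing probabilities are unknown, a polynomial-time algorithm earns a fraction $\gamma_s$ of the optimal reward along a single trajectory, up to a term $\tilde O(\sqrt T)$ that is polynomial in the size of the network. The constant $\gamma_s$ is the exact worst-case gap of the fluid relaxation, and some constant loss is unavoidable because approximating the optimum arbitrarily well is NP-hard. The proofs rest on the fact that the log-partition function, which is convex in the natural parameters, is concave in the jobs' resting weights.

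## 1 Introduction

A queueing network with $N$ distinguishable jobs has a short description but exponentially many states. Generic reinforcement learning (RL) guarantees scale with the number of states, so they say little about such systems. Even with a known model, exact optimal control of closed multiclass networks is intractable (Papadimitriou and Tsitsiklis, 1999).

Comte, Jonckheere, Sanders and Senen-Cerda (2025) proposed to learn among policies whose stationary distributions form an exponential family. Their score-aware gradient estimator (SAGE) needs only a few sufficient statistics. They prove convergence with high probability from a neighborhood of a maximizer, and they measure regret against the best policy in the family.

This leaves two gaps. The family might contain no good policy, since its members make little use of the state. Also, gradient ascent might stop far from the best member: Section 6 gives a two-station network with an arbitrarily poor local maximum.

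We close both gaps for closed multiclass networks. Our contributions are as follows.

- We prove that product-form policies achieve a constant fraction of the whole performance region of dynamic policies. The constant is at least $1/2$, whatever the numbers of jobs and stations, the routes and the service rates.
- We give a score-aware ascent that finds such a policy in polynomial time from any starting point. We use it to build a learning algorithm whose approximate regret is $\mathrm{poly}\cdot\sqrt T\log T$ against the optimal dynamic policy.
- We show that the constant is exact relative to the fluid relaxation, for every number of servers, and that there is no polynomial-time approximation scheme unless P = NP.

To our knowledge, no constant-factor guarantee was known for general networks of this kind, even with a known model.

### 1.1 Near-Optimality of Product-Form Policies

Under a product-form policy, each job follows its own randomized routing rule and occasionally rests. Each station shares its servers equally among the active jobs present. Let $z_j$ be the weight of job $j$'s resting state and $Z$ the partition function. The score identity for exponential families gives
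$$
\frac{\partial \log Z}{\partial z_j}=\frac{\mathbb P[\text{job } j \text{ rests}]}{z_j}.
$$
The same derivative is the factor by which congestion and resting scale all the flows of job $j$.

In Section 4 we show that $\log Z$ is concave in $z$, so that matching prescribed flows is a concave maximization. We also show that no job is slowed down more than it would be in an open network with the same utilizations. Together, these facts identify a large set of flows that can be matched exactly.

### 1.2 Global Learning Guarantee

Let $\gamma=\min_i\gamma_{s_i}\ge 1/2$, where $s_i$ is the number of servers at station $i$. Let $K$ be the number of state–action pairs of the individual jobs, summed over jobs, and let $D$ bound the mean work in one cycle of a job. The algorithm of Section 5 runs in polynomial time and satisfies
$$
\mathbb E[\text{reward by time }T]\ \ge\ \gamma\,\mathrm{OPT}(T)-O\bigl(K^6D^2\sqrt T\log(KT)\bigr).
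$$
Here $\mathrm{OPT}(T)$ is the expected reward of the best policy that knows the model and observes the entire network. We have not optimized the exponents of $K$ and $D$.

## 2 Related Works

### 2.1 Product Forms, Exponential Families, and Log-Concavity

Our stationary distributions are those of Baskett et al. (1975). Jiang and Walrand (2010) and Sanders et al. (2016) tune product-form systems by stochastic gradient methods, using convexity of the log-partition function in the natural parameters. Comte et al. (2025) treat general rewards and obtain local guarantees. Comte and Moyal (2025) optimize over balanced admission policies and compare the result with the unrestricted optimum on a small example.

For a single job class, Shanthikumar and Yao (1988) prove concavity of the throughput in the population, and Stecke (1986) shows that concavity in the workloads fails. Whitt (1984, 1985) compares single-class closed networks with open ones. Proposition 5 is a multiclass form of this comparison, and Lemma 4 uses his method of relative log-concavity. Integral representations of multiclass partition functions go back to McKenna and Mitra (1982). We combine such a representation with the Lorentzian polynomials of Brändén and Huh (2020).

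### 2.2 Approximation and Learning in Queueing Networks

Banerjee et al. (2022) round a fluid relaxation to a product-form pricing policy for $N$ identical vehicles and $n$ stations, with ratio $N/(N+n-1)$. This is the closest approximation result, and we follow its plan of comparing with a relaxation. Their ratio degrades when $n\gg N$, and their argument uses that the vehicles are identical. Kanoria and Qian (2024) give dynamic policies for identical units that need no knowledge of demand rates and are asymptotically optimal as $N$ grows.

Liu et al. (2022), Adler and Subramanian (2023), Murthy et al. (2024) and Grosof et al. (2024) study RL or policy optimization in queueing models with countable state spaces. They use state-by-state updates, value-function estimates or a planning oracle, and do not give running times polynomial in the size of the network. These works, like Comte et al. (2025), also address instability, which cannot occur in a closed network.

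Our treatment of unknown parameters uses optimism (Jaksch et al., 2010) through an extended linear program, as in Efroni et al. (2020).

## 3 Problem Formulation

### 3.1 Basic Notation

We write $\|\cdot\|_1$ and $|\cdot|$ for the $\ell_1$ and Euclidean norms, and $e_i$ for a unit vector. Total variation distance is half the $\ell_1$ distance. The letter $C$ denotes a universal constant that may change between occurrences.

### 3.2 Markov Decision Process

There are $n$ stations, and station $i$ has $s_i\ge1$ servers. There are $N$ jobs. Job $j$ has its own finite set of states, including a *home* state $o_j$ in which it starts, and a finite set of actions in each state.

A state–action pair $c$ is called a *task*. It has a state $u(c)$ and is processed at a station $i(c)$. Let $\mathcal C_j$ be the set of tasks of job $j$, and let $K=\sum_j|\mathcal C_j|$. Every station has at least one task, so $n,N\le K$.

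At every instant, a *policy* chooses for each job an action and a speed $\phi_j\in[0,1]$, as a function of the whole history. The speeds at station $i$ must sum to at most $s_i$. Thus preemption, processor sharing and idling are allowed. The time integral of a job's speed is the *work* it receives.

A job that holds task $c$ at speed $\phi$ completes it and enters state $u$ at rate $\phi\,q(u|c)$. Self-transitions are allowed and observed. The completion earns a reward $R(c,u)\in[0,1]$. We set
$$
\mu(c)=\sum_u q(u|c),\qquad r(c)=\sum_u q(u|c)R(c,u),
$$
and choose the time unit so that $\mu(c)\le1$. The learner knows everything except $q$.

A *routing rule* $\pi_j$ draws an action from $\pi_j(\cdot|u)$ whenever job $j$ enters $u$, and keeps it until the next completion.

**Assumption 1.** There is a known $D$ such that, for every job, routing rule and initial task, the expected work until the job next enters its home state is at most $D$.

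Under a routing rule, a job running alone at unit speed is a Markov chain on $\mathcal C_j$. By Assumption 1, this chain has a unique stationary distribution $y_j=(y_c)_{c\in\mathcal C_j}$.

### 3.3 Optimality Criterion and Fluid Relaxation

Let $\mathrm{OPT}(T)$ be the supremum over policies of the expected reward earned by time $T$. Let $J^\star=\limsup_T \mathrm{OPT}(T)/T$. The *fluid polytope* $\mathcal X$ consists of the vectors $x\ge0$, indexed by tasks, such that
$$
\sum_{c:\,u(c)=u}x_c\mu(c)=\sum_c x_c\,q(u|c)\quad\text{for every state }u,\tag{1}
$$
$$
\sum_{c:\,i(c)=i}x_c\le s_i\quad\text{for every } i,\qquad \sum_{c\in\mathcal C_j}x_c\le1\quad\text{for every }j.\tag{2}
$$
Let $J^{\rm fl}=\max_{x\in\mathcal X}\sum_c r(c)x_c$, which is at most $N$.

**Lemma 1.** Under any policy, every limit point of the vector of expected work per unit time belongs to $\mathcal X$. Moreover, $\mathrm{OPT}(T)\le TJ^{\rm fl}+N^2D$.

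*Proof.* After time $T$, bring the jobs home one at a time. This takes expected time at most $ND$. Each state has then been entered as often as it has been left. The expected number of transitions from $c$ to $u$ is $q(u|c)$ times the expected work on $c$. Hence the expected work vector, divided by $T+ND$, satisfies (1) and (2). Both claims follow. ∎

### 3.4 Product-Form Policies

A *product-form policy* is given by routing rules $\pi_j$ and positive numbers $b_j,z_j$. Put $p_j=b_j/(b_j+z_j)$. Each job is either active or resting.

- If $X_i$ jobs are active at station $i$, each runs at speed $\min(1,s_i/X_i)$.
- An active job starts resting at rate $1-p_j$ per unit of work.
- A resting job keeps its task, receives no work, and becomes active at rate $p_j$.

We also allow $b_j=0$. Such a job is never served and is omitted from all formulas.

Define
$$
f_s(k)=\prod_{l=1}^k\frac1{\min(l,s)},\qquad d_s(k)=\max\Bigl(1,\frac{k+1}{s}\Bigr),\qquad \Phi_s(k)=k!\,f_s(k)=\prod_{l=0}^{k-1}d_s(l).
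$$
The sequence $f_s$ is log-concave. Let $w_c=b_jy_c$ for $c\in\mathcal C_j$, let $w_{ji}$ be the sum of these weights over the tasks at station $i$, and let $w_{j0}=z_j$.

An *assignment* $\iota\in\{0,\dots,n\}^N$ records the station of each active job, with $\iota_j=0$ for a resting job. With $X_i=|\{j:\iota_j=i\}|$, set
$$
\nu(\iota)=\frac1Z\prod_{j}w_{j\iota_j}\prod_{i\ge1}\Phi_{s_i}(X_i),\tag{3}
$$
where $Z$ is the normalizing constant. We write $Z_{-j}$ and $\mathbb E_{-j}$ for the network without job $j$, and define
$$
v_j=\frac{Z_{-j}}Z,\qquad U_j(X)=z_j+\sum_{i\ge1}w_{ji}\,d_{s_i}(X_i).
$$

**Lemma 2.** In stationarity, the assignment has law $\nu$. Given the assignment, the tasks are independent. The task of job $j$ has law $y_j$, conditioned to be at station $\iota_j$ if $\iota_j\ne0$. Task $c\in\mathcal C_j$ receives work at mean rate $v_jw_c$, and
$$
v_j=\frac{\partial\log Z}{\partial z_j}=\frac{\nu(\iota_j=0)}{z_j}=\frac1{\mathbb E_{-j}[U_j(X)]}\le\frac1{z_j+b_j},\tag{4}
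$$
$$
\mathbb P[j\text{ is active on }c]=v_jw_c\,\mathbb E_{-j}\bigl[d_{s_{i(c)}}(X_{i(c)})\bigr]\le Nv_jw_c.\tag{5}
$$

*Proof.* Let $\mathcal L_j$ be the generator of the task and mode of job $j$ when it is alone. It preserves the measure that gives mass $b_jy_c$ to $(c,\text{active})$ and $z_jy_c$ to $(c,\text{resting})$.

The network generator is $\sum_j\psi_j\mathcal L_j$, where $\psi_j$ is the speed of job $j$ if it is active and $1$ otherwise. The product $\psi_j\prod_i\Phi_{s_i}(X_i)$ does not depend on the task or mode of job $j$. Therefore each term $\psi_j\mathcal L_j$ preserves the stated law. This law is unique because each $\mathcal L_j$ has one recurrent class and $\psi_j>0$.

The remaining identities follow by summing over the other jobs, using $\Phi_s(k+1)=\Phi_s(k)d_s(k)$. The inequalities use $1\le d_s(k)\le N$ for $k<N$. ∎

Suppose that $x\geq0$ satisfies (1). Choose $\pi_j(a|u)$ proportional to $x_{(u,a)}\mu(u,a)$, and arbitrary where these numbers all vanish. Choose $b_j=\sum_{c\in\mathcal C_j}x_c$. Then $w=x$. To realize the work rates $x$, it remains to find $z$ with $v_j=1$ for every $j$.

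## 4 Near-Optimality of Product-Form Policies

We first prove two log-concavity properties of (3). We then compare the network with an open one, and deduce the approximation theorem and an algorithm.

### 4.1 Log-Concavity

Lorentzian polynomials are a class of homogeneous polynomials with nonnegative coefficients. We use the following facts from Brändén and Huh (2020).

- **(L1)** Linear forms with nonnegative coefficients are Lorentzian, and so are products of Lorentzian polynomials (their Corollary 2.32).
- **(L2)** A homogeneous polynomial with nonnegative coefficients is Lorentzian if and only if it and all its partial derivatives, of every order, are zero or log-concave on the positive orthant (their Theorem 2.30).
- **(L3)** Let $f$ be a positive log-concave sequence and $\xi_i$ a variable. Multiplying each monomial by $f(k)$, where $k$ is its degree in $\xi_i$, preserves the Lorentzian property.

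Fact (L3) follows from their Theorem 3.2, by which a homogeneous linear operator with a Lorentzian symbol preserves Lorentzian polynomials. On polynomials of degree at most $N$ in each variable, the symbol is
$$
\Bigl(\sum_k\binom Nk f(k)\,\xi_i^k\zeta_i^{N-k}\Bigr)\prod_{l\ne i}(\xi_l+\zeta_l)^N .
$$
The first factor is Lorentzian by their description of the bivariate case (Example 2.26), and (L1) applies.

**Proposition 3.** The function $z\mapsto\log Z$ is concave on $(0,\infty)^N$. For each station $i$, we have $\nu(X_i=k)\propto f_{s_i}(k)h_k$, where $(h_k)$ is log-concave and its support is a finite interval containing $0$.

*Proof.* The polynomial $P(z,\xi)=\prod_j\bigl(z_j+\sum_{i\ge1}w_{ji}\xi_i\bigr)$ is Lorentzian in $(z,\xi)$. Let $\mathcal T_i$ be the operator of (L3) with $f=f_{s_i}$. Since $\int_0^\infty t^ke^{-t}dt=k!$,
$$
Z=\int_{(0,\infty)^n}(\mathcal T_1\cdots\mathcal T_nP)(z,\xi)\,e^{-\sum_l\xi_l}\,d\xi .
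$$
The integrand is jointly log-concave by (L2) and (L3). Marginals of log-concave functions are log-concave (Prékopa, 1973), which proves the first claim.

Now fix $z$ and $i$. Apply every operator except $\mathcal T_i$, set $\xi_i=t$, and integrate the other $\xi_l$ against their exponential weights. This gives a polynomial $H(t)$ with
$$
\nu(X_i=k)\propto \Phi_{s_i}(k)\,\frac{H^{(k)}(0)}{k!}=f_{s_i}(k)\,H^{(k)}(0).
$$
By (L2) and Prékopa's theorem, each derivative $H^{(k)}$ is zero or log-concave on $(0,\infty)$. Thus $(H^{(k+1)})^2\ge H^{(k)}H^{(k+2)}$, and letting $t\downarrow0$ shows that $h_k=H^{(k)}(0)$ is log-concave. Finally, since $z>0$, we have $h_k>0$ exactly when at least $k$ jobs have $w_{ji}>0$. ∎

### 4.2 Comparison with Open Networks

For $\rho\in[0,1)$, let $Y$ have law proportional to $f_s(k)(s\rho)^k$. This is the number of jobs in an M/M/$s$ queue with utilization $\rho$. Define the mean slowdown
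$$
W_s(\rho)=\mathbb E[d_s(Y)],
$$
which is increasing in $\rho$. The balance equations of this queue give $\mathbb E[\min(Y,s)]=s\rho$ and $\mathbb E[Y]=s\rho W_s(\rho)$.

Let $\gamma_s$ be the solution of $\mathbb E[Y]=s$, that is,
$$
\gamma_sW_s(\gamma_s)=1.\tag{6}
$$
Since $\mathbb E[Y]=s\rho+\mathbb P[Y\ge s]\,\rho/(1-\rho)$, this equation reads $s(1-\gamma_s)^2=\gamma_s\mathbb P[Y\ge s]$. Using $\mathbb P[Y\ge s]\le\rho$ for the inequality, we obtain
$$
\gamma_1=\tfrac12,\qquad\gamma_2=\tfrac{\sqrt5-1}2,\qquad\gamma_s\ge\frac{\sqrt s}{1+\sqrt s}.
$$

**Lemma 4.** Let $X$ have law proportional to $f_s(k)h_k$, with $h$ as in Proposition 3. If $\mathbb E[\min(X,s)]\le s\rho$ with $\rho<1$, then $\mathbb E[d_s(X)]\le W_s(\rho)$.

*Proof.* The case $\rho=0$ is trivial. Otherwise, let $p$ and $p'$ be the laws of $X$ and $Y$, and write $m(k)=\min(k,s)$. The ratio $p/p'$ is log-concave with finite support, so $\{k:p(k)\ge p'(k)\}$ is a nonempty interval $[a,b]$. We have $a<s$, since otherwise $p<p'$ on $\{0,\dots,s-1\}$, which would give $\mathbb E[m(X)]>\mathbb E[m(Y)]$.

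We claim that there are $\alpha\in\mathbb R$ and $\beta\ge0$ such that $g=d_s-\alpha-\beta m$ is nonpositive on $[a,b]$ and nonnegative elsewhere. If $a=b$, take $\alpha=1$ and $\beta=0$. If $a<b$, then $m(a)<m(b)$, and we choose $\alpha,\beta$ so that $g(a)=g(b)=0$. Here $\beta\ge0$ because $d_s$ is nondecreasing. Since $d_s$ is convex and $m$ is concave, $g$ is convex, which proves the claim.

It follows that $\sum_k(p(k)-p'(k))g(k)\le0$. Therefore
$$
\mathbb E[d_s(X)]-\mathbb E[d_s(Y)]\le\beta\bigl(\mathbb E[m(X)]-\mathbb E[m(Y)]\bigr)\le0. \qquad∎
$$

**Proposition 5.** Suppose that $\sum_jv_jw_{ji}\le s_i\rho_i$ with $\rho_i<1$ at every station. Then, for every job $j$,
$$
\frac1{v_j}\le z_j+\sum_{i\ge1}w_{ji}W_{s_i}(\rho_i).
$$

*Proof.* Let $X^{-j}$ count the active jobs other than $j$. Summing (3) over $\iota_j$ shows that the law of these jobs under $\nu$ is their law in the network without $j$, reweighted by $U_j$. Since $U_j$ is nondecreasing,
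$$
\mathbb E[U_j(X)]\ge\mathbb E[U_j(X^{-j})]=\frac{\mathbb E_{-j}[U_j^2]}{\mathbb E_{-j}[U_j]}\ge\mathbb E_{-j}[U_j]=\frac1{v_j}.
$$
By Lemma 2, $\mathbb E[\min(X_i,s_i)]=\sum_jv_jw_{ji}$. Proposition 3 and Lemma 4 then give $\mathbb E[d_{s_i}(X_i)]\le W_{s_i}(\rho_i)$, which bounds $\mathbb E[U_j(X)]$ as required. ∎

### 4.3 The Approximation Theorem

**Theorem 6.** Let $x\ge0$ satisfy (1), and suppose that $\rho_i=s_i^{-1}\sum_{c:\,i(c)=i}x_c<1$ for every $i$. Suppose that numbers $\overline W_i\ge W_{s_i}(\rho_i)$ satisfy
$$
\underline z_j:=1-\sum_{c\in\mathcal C_j}x_c\overline W_{i(c)}>0\quad\text{for every } j.
$$
Take $w=x$, and let $z^\star$ maximize the concave function
$$
\Psi(z)=\log Z-\sum_jz_j
$$
over the box $\mathcal B=\prod_j[\underline z_j,1]$. Then $\nabla\Psi(z^\star)=0$, and the corresponding product-form policy has work rates exactly $x$.

In words, $x$ is achievable whenever an open network carrying the same flows would hold, on average, fewer than one copy of each job.

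*Proof.* By (4), $\partial_j\Psi=v_j-1$. If $z_j^\star=1$, optimality gives $v_j\ge1$, while (4) gives $v_j\le1$. Hence $v_j\le1$ for all $j$, with equality unless $z_j^\star=\underline z_j$.

In particular, $\sum_jv_jw_{ji}\le s_i\rho_i$, so Proposition 5 applies. It gives $1/v_j\le z_j^\star+1-\underline z_j$. Thus $v_j\ge1$ when $z^\star_j=\underline z_j$ as well. So $v_j=1$ for every $j$, and Lemma 2 gives the work rates. ∎

**Corollary 7 (Constant-Factor Optimality).** Let $\gamma=\min_i\gamma_{s_i}$. For every $x\in\mathcal X$ and $\theta\in(0,\gamma)$, some product-form policy has work rates $\theta x$. In particular, the supremum of the average reward over product-form policies is at least $\gamma J^{\rm fl}\ge\gamma J^\star$.

*Proof.* The utilizations of $\theta x$ are below $\gamma$. By (6), we may take $\overline W_i=1/\gamma$ in Theorem 6. Then $\underline z_j\ge1-\theta/\gamma>0$. ∎

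The corollary scales every flow by the same factor. It therefore also gives the factor $\gamma$ for every nonnegative concave utility of the flows.

### 4.4 Score-Aware Ascent

Fix $\epsilon\in(0,1/2]$. Let $w\geq 0$ be such that $w/((1-\epsilon)\gamma)$ satisfies (2). Put $b_j=\sum_{i\ge1}w_{ji}$ and $\underline z_j=1-b_j/\gamma$. The proof that $\nabla\Psi(z^\star)=0$ did not use (1), so it applies to $w$. Throughout $\mathcal B$,
$$
z_j\ge\epsilon,\qquad \tfrac12\le\gamma\le z_j+b_j\le2,\qquad v_j\le2.\tag{7}
$$

In statements about running time, real parameters are replaced by rational approximations of polynomial bit length. The next lemma is proved in Appendix A.

**Lemma 8.** For $z\in\mathcal B$, an assignment can be drawn from a law within total variation distance $\eta$ of $\nu$, in time polynomial in $K$, $\max_i s_i$, $1/\epsilon$ and $1/\eta$.

**Algorithm 1 (Score-aware tuning).** Set $I=\lceil64N^6\epsilon^{-6}\rceil$ and take any $z^1\in\mathcal B$. For $t=1,\dots,I$:

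1. Draw $\iota$ using Lemma 8, with $z=z^t$ and $\eta=I^{-1/2}$.
2. Set $g_j=\mathbf 1[\iota_j=0]/z_j^t-1$.
3. Let $z^{t+1}$ be the projection of $z^t+\epsilon I^{-1/2}g$ onto $\mathcal B$.

Return one of $z^1,\dots,z^I$, chosen uniformly at random.

**Proposition 9.** The output of Algorithm 1 satisfies $\mathbb E\sum_j|v_j-1|\le\epsilon$.

*Proof.* The box has diameter at most $\sqrt N$, and $|g|\le\sqrt N/\epsilon$. By (4), $g$ estimates $\nabla\Psi(z^t)$ with bias at most $\eta\sqrt N/\epsilon$. Expanding $|z^{t+1}-z^\star|^2$ and summing over $t$ gives, for the output $z$,
$$
\mathbb E\langle\nabla\Psi(z),z^\star-z\rangle\le\frac{2N}{\epsilon\sqrt I}.
$$

The Hessian of $\Psi$ has entries $\mathbf 1[j\ne l]Z_{-j,-l}/Z-v_jv_l$. By (4) and (7), applied also with one job removed, they lie in $[-4,4]$. Let $A$ be the average of the negated Hessian over the segment from $z$ to $z^\star$. Proposition 3 gives $0\preceq A\preceq4N\,\mathrm{Id}$.

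Since $\nabla\Psi(z^\star)=0$, we have $\nabla\Psi(z)=A(z^\star-z)$. Hence $|\nabla\Psi(z)|^2\le4N\langle\nabla\Psi(z),z^\star-z\rangle$. It follows that $\mathbb E\|\nabla\Psi(z)\|_1^2\le8N^3/(\epsilon\sqrt I)\le\epsilon^2$. ∎

## 5 A Global Regret Bound

### 5.1 Learning Algorithm

Fix a horizon $T\ge4$, and let $C_0$ be a large universal constant. Set
$$
\tau=\sqrt T,\qquad\epsilon=1/\tau,\qquad\Lambda=\log(KT),\qquad L=\lceil\log_2(N/\epsilon)\rceil .
$$

**Algorithm 2.** Repeat the following steps for $M=\lceil\sqrt T\rceil$ epochs.

1. **Estimate.** Let $A_c$ be the work done so far on task $c$. Let $\hat q(u|c)$ be the number of transitions from $c$ to $u$ divided by $A_c$, truncated at $1$. Set $\omega_c=\min(1,\sqrt{C_0\Lambda/A_c})$. If $A_c=0$, take $\hat q(\cdot|c)=0$ and $\omega_c=1$.

2. **Plan.** Use variables $x_c\ge0$ and $F_{cu}\ge0$, where $c$ and $u$ belong to the same job. Write $F_c=\sum_uF_{cu}$. Maximize $\sum_{c,u} F_{cu}R(c,u)$ subject to (2), to
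$$
\sum_{c:\,u(c)=u}F_c=\sum_cF_{cu},\qquad|F_{cu}-x_c\hat q(u|c)|\le x_c\omega_c,\qquad \frac{x_c}D\le F_c\le x_c,\tag{8}
$$
and to the following constraint for every set $\mathcal U$ of non-home states of a job:
$$
\sum_{c:\,u(c)\in\mathcal U}x_c\le D\sum_{c:\,u(c)\in\mathcal U}\ \sum_{u\notin\mathcal U}F_{cu}.\tag{9}
$$
Multiply the solution by $(1-\epsilon)\gamma$. Set $\pi_j(a|u)\propto F_{(u,a)}$, arbitrary where these flows all vanish, and $b_j=\sum_{c\in\mathcal C_j}x_c$.

3. **Tune.** Obtain $z$ from Algorithm 1 with weights $x$.

4. **Prepare.** Draw $\iota$ using Lemma 8, with weights $x$, this $z$, and $\eta=\epsilon$. Run the jobs one at a time, at unit speed, under their routing rules. Stop job $j$ at the $L$-th ring of a Poisson clock of rate $1/(2D)$. If $\iota_j\ne0$, this clock runs only while the job is at station $\iota_j$. Abort the step if its total duration reaches $\tau$.

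5. **Run.** Declare job $j$ resting if $\iota_j=0$, and active otherwise. Apply the product-form policy $(\pi,b,z)$ for $\tau$ units of time.

Constraint (9) prevents the planner from putting flow on states that it cannot reach. It can be separated by a minimum-cut computation, so step 2 takes polynomial time. Steps 1–3 use no time in the real network. Step 4 places the real network close to stationarity, so we need no bound on its mixing time.

### 5.2 Regret

**Theorem 10 (Global Regret Bound).** Suppose that Assumption 1 holds, and let $\gamma=\min_i\gamma_{s_i}$. Algorithm 2 has expected running time polynomial in $K$, $D$, $\max_i s_i$ and $T$. Its expected reward by time $T$ is at least
$$
\gamma\,TJ^{\rm fl}-CK^6D^2\sqrt T\log(KT).
$$
The same bound holds with $\mathrm{OPT}(T)$ in place of $TJ^{\rm fl}$.

The theorem makes no assumption on an initial policy or on the Hessian of the reward.

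### 5.3 Lower Bounds

The next two results are proved in Appendix C. The first shows that $\gamma_sJ^{\rm fl}$ cannot be improved in Corollary 7 or Theorem 10, by any class of policies.

**Proposition 11.** For every $s$, there are networks with $n$ stations of $s$ servers each such that $J^\star/J^{\rm fl}\to\gamma_s$ as $n\to\infty$.

The second shows that efficient algorithms must lose a constant factor against $J^\star$ itself.

**Proposition 12.** There is $\epsilon_0>0$ such that approximating $J^\star$ within a factor $1-\epsilon_0$ is NP-hard. This holds even if $q$ is known, all stations have one server, and both $D$ and the number of tasks per job are bounded.

### 5.4 Proof Outline for Theorem 10

With high probability, the true fluid solution is feasible in step 2. The planned reward rate is then at least $(1-\epsilon)\gamma J^{\rm fl}$, and Proposition 9 realizes it in the planned model.

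Constraint (9) bounds the cycle lengths of the planned model. This lets us compare the planned and true stationary laws one job at a time. The product form transfers the comparison to the network at a polynomial cost.

The resulting error is a sum of confidence radii, weighted by the work that the tasks receive. These errors add up to order $\sqrt T$. Appendix B gives the details.

## 6 Examples

### 6.1 Flexible Job Shops

Let each job repeat its own sequence of operations, and let each operation have several eligible machines, with unknown exponential processing times. The state of a job is its current operation, and its action is the choice of machine. Theorem 10 learns to earn half of the optimal weighted throughput under preemptive scheduling, for any number of machines and any route lengths. With pools of $s$ identical machines, the fraction is at least $1-1/(1+\sqrt s)$.

### 6.2 Load Balancing and Identical Jobs

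The load-balancing system of Comte et al. (2025) is a closed network. Its jobs are the places in the buffer, and its arrival stream is one more single-server station. Our benchmark includes dispatching rules that observe all queue lengths.

For $N$ identical jobs and $n$ single-server stations, symmetrizing a fluid optimum gives $\sum_{c\in\mathcal C_j}x_c\le n/N$. Since $W_1(\theta)=1/(1-\theta)$, Theorem 6 realizes $\theta x$ for every $\theta<N/(N+n)$. This nearly matches the ratio of Banerjee et al. (2022), while Corollary 7 gives $1/2$ however large $n$ is.

### 6.3 A Poor Local Maximum

Take two single-server stations and unit completion rates. There are $m\geq 3$ jobs that can use only station 1, with reward $1/m$ per completion. One further job chooses between station 1, with reward $1$, and station 2, with reward $1/m$. Serving only this job at station 1 gives $J^\star\ge1$.

Consider the policy in which nobody rests and the special job always chooses station 2. Its average reward is $2/m$. When the special job is not active at station 1, the reward rate is at most $2/m$. Under nearby product-form policies, the mean reward rate given that it is active there is close to $2/(m+1)<2/m$.

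This boundary policy is therefore a local maximum, with value at most $(2/m)J^\star$. For this reason, Algorithm 1 ascends $\Psi$ rather than the average reward.

## 7 Conclusion

In closed multiclass networks, restricting to product-form policies costs at most a factor of two, and the cost vanishes as server pools grow. The same guarantee can be learned from one trajectory in polynomial time, without a good initialization.

Three questions remain open. Our constant is exact relative to the fluid relaxation, but the best ratio to $J^\star$ attainable in polynomial time may be larger. Algorithm 1 uses an expensive simulator, and a polynomial mixing bound for the network itself would allow it to use observed rest periods instead. Finally, our policies use preemption, and we do not know what can be guaranteed without it.

## Appendix A. Proof of Lemma 8

We use three published results.

- **Isoperimetry** (Lovász and Vempala, 2007, Theorem 2.5). Let $\beta$ be a log-concave probability measure on a convex body, and let $d$ be the cross-ratio distance. Every measurable partition $S_1,S_2,S_3$ satisfies $\beta(S_3)\ge d(S_1,S_2)\beta(S_1)\beta(S_2)$.
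- **Down-up walks** (Anari et al., 2019, Theorem 1.1). Consider a law on $N$-element sets with a Lorentzian generating polynomial. The walk that deletes a uniform element and resamples given the rest has spectral gap at least $1/N$.
- **Permanents** (Jerrum et al., 2004). The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme, and the associated weighted perfect matchings can be sampled approximately in polynomial time.

Let $k=(X_0,\dots,X_n)$ be the vector of counts. Write $f^{(0)}(l)=1/l!$ and $f^{(i)}=f_{s_i}$ for $i\geq 1$. Define coefficients $a(k)$ and a polynomial $Q$ by
$$
\prod_j\sum_{i=0}^nw_{ji}\xi_i=\sum_ka(k)\xi^k,\qquad Q(\xi)=\sum_ka(k)\prod_if^{(i)}(k_i)\,\xi^k .
$$
By (L1) and (L3), $Q$ is Lorentzian.

Let $\xi$ range over the probability simplex, and give $(k,\xi)$ the joint density proportional to the $k$-th term of $Q(\xi)$. The integral of $\xi^k$ is proportional to $\prod_ik_i!$, so $k$ has its law under $\nu$. The law $\beta$ of $\xi$ has density proportional to $Q$, and is log-concave.

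**Step 1: The chain $\xi\to k\to\xi'$.** On the simplex,
$$
1+d(\xi,\xi')=\max_i(\xi_i/\xi_i')\cdot\max_i(\xi_i'/\xi_i).
$$
Suppose that $d(\xi,\xi')\le1/(2N)$. The likelihood ratio of the two conditional laws of $k$ is then at least $(1+d)^{-N}\ge e^{-1/2}$. Their total variation distance is thus below $1/2$.

Let $\beta(S)\le1/2$. Let $S_1\subseteq S$ and $S_2\subseteq S^c$ consist of the points from which the chain changes side with probability less than $1/4$. Then $d(S_1,S_2)\ge1/(2N)$.

If $\beta(S_1)\le\beta(S)/2$ or $\beta(S_2)\le\beta(S^c)/2$, reversibility shows that the stationary flow out of $S$ is at least $\beta(S)/8$. Otherwise, the remaining set $S_3$ has measure at least $\beta(S)/(16N)$, and the flow is at least $\beta(S_3)/8$. The conductance is therefore at least $1/(128N)$.

By Cheeger's inequality (Lawler and Sokal, 1988), the spectral gap is at least $1/(CN^2)$. The chain $k\to\xi\to k'$ has the same nonzero spectrum. Hence, for every function $g$ of $k$,
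$$
\operatorname{Var}(g)\le CN^2\,\mathbb E[\operatorname{Var}(g\mid\xi)].\tag{10}
$$

**Step 2: A chain on counts.** Given $k$, let $k^-=k-e_i$ with probability $k_i/N$. Give each coordinate $i$ its own $N$ slots, and occupy a uniform subset of $k_i$ of them. Given $\xi$, the generating polynomial of the occupied set is the polarization of a Lorentzian polynomial, so it is Lorentzian (Brändén and Huh, 2020, Proposition 3.1).

Apply the down-up bound to this set. Conditioning on less information can only increase the mean conditional variance, so
$$
\mathbb E[\operatorname{Var}(g\mid\xi)]\le N\,\mathbb E[\operatorname{Var}(g\mid\xi,k^-)]\le N\,\mathbb E[\operatorname{Var}(g\mid k^-)].
$$
Together with (10), this shows that the chain $k\to k^-\to k'$ has spectral gap at least $1/(CN^3)$. It is reversible and has nonnegative spectrum.

**Step 3: Implementation.** Start with all jobs resting. Since $Z\le(N+1)^N$, this state has probability at least $(\epsilon/(N+1))^N$. Polynomially many steps therefore suffice.

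The upward step chooses $i$ with probability proportional to $(k_i^-+1)\,\nu(k^-+e_i)$. Moreover,
$$
\nu(k)\propto\operatorname{per}(w^{(k)})\prod_if^{(i)}(k_i),
$$
where $w^{(k)}$ repeats column $i$ of $(w_{ji})$ exactly $k_i$ times. Each step can thus be simulated with inverse-polynomial error in total variation, and these errors add.

Given the final counts, sample a weighted perfect matching of $w^{(k)}$ to obtain $\iota$. ∎

## Appendix B. Proof of Theorem 10

### B.1 Preliminaries

Fix a job and a routing rule $\pi$. Suppose that the mean work until the next entry home is at most $H$ from every task. For a function $\varphi$ from tasks to $[0,1]$, let $g(c)$ be the expected integral of $\varphi-y(\varphi)$ until that entry. Let $\bar g(u)=\sum_a\pi(a|u)g(u,a)$.

Then $|g|\le H$, and the renewal-reward theorem gives $\bar g(o_j)=0$. Conditioning on the first completion yields
$$
\varphi(c)-y(\varphi)+\sum_uq(u|c)\bigl(\bar g(u)-g(c)\bigr)=0.\tag{11}
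$$
Take $\varphi$ to be the indicator of a set $\mathcal D$ of tasks, in the true model. By Dynkin's formula, for any adapted speeds and up to any bounded stopping time,
$$
\bigl|\mathbb E[\text{work on }\mathcal D]-y_j(\mathcal D)\,\mathbb E[\text{work of job } j]\bigr|\le2D.\tag{12}
$$

Transitions from $c$ to $u$ form a Poisson process of rate $q(u|c)\le1$, run on the work clock of $c$. All epochs together last at most $2M\tau\le4T$. Apply Bernstein's maximal inequality on dyadic ranges of $A_c$ and take a union bound. For $C_0$ large, with probability at least $1-1/T$,
$$
|\hat q(u|c)-q(u|c)|\le\omega_c\quad\text{for all }c,u\tag{13}
$$
holds at the start of every epoch. We call an epoch *good* if (13) holds at its start.

### B.2 The Planned Model

Fix a good epoch and condition on its past. Let $(x,F)$ be the scaled solution. Define $\tilde q(u|c)=F_{cu}/x_c$ if $x_c>0$, and $\tilde q(u|c)=q(u|c)$ otherwise. Tildes refer to this planned model. By (8) and (13),
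$$
\sum_u|q(u|c)-\tilde q(u|c)|\le2K\omega_c.\tag{14}
$$
Let $y_j$ be the true stationary law under $\pi_j$, and let $\tilde y_j=(x_c/b_j)_{c\in\mathcal C_j}$. Set
$$
E=\sum_jb_j\sum_{c\in\mathcal C_j}y_c\omega_c,\qquad\Delta=\sum_jb_j\|y_j-\tilde y_j\|_1 .
$$

**Lemma 13.** We have $\sum_c\tilde r(c)x_c\ge(1-\epsilon)\gamma J^{\rm fl}$ and $\Delta\le8K^2DE$.

*Proof.* Take $x'\in\mathcal X$ and $F'_{cu}=x'_cq(u|c)$. This pair satisfies (8), since $1/D\le\mu(c)\le1$. Under the routing rule associated with $x'$, each sojourn in a set of non-home states has mean work at most $D$. Little's law then gives (9). The pair is thus feasible in step 2, which proves the first claim.

For the second claim, fix a job. Call a state *used* if one of its tasks has $x_c>0$. By (8), the planned chain never leaves the used states. By (9), every closed set of used states contains the home state. Hence $h(u)$, the planned mean work needed to reach home after entering a used state $u$, is finite. We set $h(o_j)=0$.

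For a used state $u\ne o_j$, the first-step equation reads
$$
\sum_{c:\,u(c)=u}x_c=\sum_{c:\,u(c)=u}\sum_{u'}F_{cu'}\bigl(h(u)-h(u')\bigr).
$$
Let $t<t'$ be consecutive values of $h$, and sum this equation over $\mathcal U=\{h\ge t'\}$. By flow balance, the right side is the sum of $F_{cu'}h(u')$ over transitions entering $\mathcal U$, minus the same sum over transitions leaving $\mathcal U$. It is therefore at least $t'-t$ times the flow out of $\mathcal U$. Constraint (9) gives $t'-t\le D$, so $h\le(K-1)D$.

From a task with $x_c>0$, the chain enters a used state after mean work at most $D$, by (8). From any other task, it follows the true dynamics until it enters a used state, which also takes mean work at most $D$. So the planned model satisfies (11) with $H=KD$, and $\tilde y_j$ is its unique stationary law.

Average this planned version of (11) under $y_j$, and use that $y_j$ is stationary for $q$. This gives
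$$
y_j(\varphi)-\tilde y_j(\varphi)=\sum_cy_c\sum_u\bigl(q(u|c)-\tilde q(u|c)\bigr)\bigl(\bar g(u)-g(c)\bigr).
$$
By (14), the right side is at most $4K^2D\sum_cy_c\omega_c$. Maximize over $\varphi$, multiply by $2b_j$, and sum over jobs. ∎

We next compare the stationary laws of the two networks, ignoring the tasks of resting jobs. Both have product form with the same $z$. The task weights are $b_jy_c$ in the true network and $x_c$ in the planned one.

Interpolate linearly between these weights. The sums $b_j$ stay fixed, so (7) holds along the path. By the score identity and (5), the derivative of the law has $\ell_1$ norm at most
$$
2\sum_c|\dot w_c|\,\frac{\mathbb P[c\text{ is active}]}{w_c}\le4N\Delta .
$$
The two laws are therefore within total variation distance $2N\Delta$.

Let $J$ be the true stationary reward rate of the policy in step 5. By (7) and (14), replacing $r$ by $\tilde r$ changes it by at most $4KE$. Reward rates lie in $[0,N]$, so passing to the planned law changes it by at most $2N^2\Delta$. The result is $\sum_j\tilde v_j\sum_{c\in\mathcal C_j}\tilde r(c)x_c$. Proposition 9 and Lemma 13 now give
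$$
\mathbb E[J]\ge\gamma J^{\rm fl}-2N\epsilon-2N^2\Delta-4KE.\tag{15}
$$

### B.3 The Preparation Step

**Lemma 14.** Let $\mathcal D\subseteq\mathcal C_j$ with $y_j(\mathcal D)>0$. Run job $j$ from any task until the $L$-th ring of a Poisson clock of rate $1/(2D)$ that runs only on $\mathcal D$. The mean duration is at most $B/y_j(\mathcal D)$, where $B=2D(L+1)$. The law of the final task is within total variation distance $2^{-L}$ of $y_j(\cdot\mid\mathcal D)$.

*Proof.* The mean work on $\mathcal D$ is $2DL$. The first claim follows from (12) and monotone convergence.

The tasks seen at successive rings form a Markov chain with stationary law $y_j(\cdot\mid\mathcal D)$. From any task, the next ring precedes the next entry home with probability at most $D/(2D)=1/2$. The job regenerates when it enters home. Each ring therefore contracts total variation distance by a factor of at least two. ∎

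Let $\Theta$ be the duration that step 4 would have without aborting. The planned law assigns job $j$ to station $i$ with probability at most $2Nb_j\tilde y_j(i)$, where $\tilde y_j(i)$ is the mass of that station. Use Lemma 14 together with
$$
\tilde y_j(i)\min\Bigl(\tau,\frac B{y_j(i)}\Bigr)\le B+\tau\,|\tilde y_j(i)-y_j(i)| .
$$
Adding the resting jobs and the sampling error, we obtain
$$
\mathbb E[\Theta\wedge\tau]\le\epsilon\tau+3N^2nB+2N\tau\Delta.\tag{16}
$$

Condition on $z$. The drawn assignment is within distance $\epsilon+2N\Delta$ of the true stationary assignment. By Lemmas 2 and 14, and since $N2^{-L}\le\epsilon$, the state at the start of step 5 is within total variation distance
$$
2\epsilon+2N\Delta+\mathbb P[\Theta\geq\tau]
$$
of the true stationary law. This distance cannot increase during step 5. Moreover, $\mathbb P[\Theta\ge\tau]\le\mathbb E[\Theta\wedge\tau]/\tau$.

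Define the *loss* of the epoch as $\gamma\tau J^{\rm fl}+N(\Theta\wedge\tau)$ minus the reward earned in step 5. Combine the last bound with (15), (16) and Lemma 13, and recall that $\tau\epsilon=1$. The conditional expected loss of a good epoch is at most
$$
CK^4D(\Lambda+\tau E).\tag{17}
$$

### B.4 Summing over Epochs

During step 5, job $j$ evolves according to $\mathcal L_j$ on a clock of speed $\psi_j\ge1/N$. On this clock, the indicator $\chi$ of being active has drift $p_j-\chi$. By (7), $p_j\ge b_j/2$. Dynkin's formula shows that the job receives expected work at least $\tau b_j/(2N)-1$.

Let $\delta_c$ be the work on task $c$ during the epoch. By (12), $\mathbb E[\delta_c]\ge\tau b_jy_c/(2N)-3D$. Therefore
$$
\tau E\le2N\sum_c\omega_c\bigl(\mathbb E[\delta_c]+3D\bigr).\tag{18}
$$

Fix $c$, and note that $\delta_c\le2\tau$. Epochs that start with $A_c<2\tau$ contribute at most $4\tau$ to the sum of $\omega_c\delta_c$. In every other epoch $A_c$ at most doubles. These epochs contribute at most $C\sqrt\Lambda\int_0^{4T}t^{-1/2}dt$. Summing (18) over epochs thus gives an expected total of at most $CK^2(\sqrt{T\Lambda}+DM)$.

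Epochs that are not good contribute at most $2N\tau M/T\le4N$ to the expected loss. By (17), the total expected loss is at most $CK^6D^2\sqrt T\,\Lambda$.

Finally, the last epoch ends after time $T$, by at most $\tau$ plus the total preparation time. The reward rate never exceeds $N$, and the loss already charges $N$ per unit of preparation time. Since $M\tau\ge T$, the expected reward by time $T$ is at least $\gamma TJ^{\rm fl}-N\tau$ minus the total expected loss. This proves the first bound, and Lemma 1 gives the second.

The running time follows from Lemma 8 and the polynomial solvability of step 2. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Proposition 11

Take $N=ns$ identical jobs whose state is their station. There are no routing choices, and all completion rates and rewards equal $1$. After each completion, the job moves to a uniformly random station. Then $J^{\rm fl}=N$.

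Never idling is optimal, by the following standard coupling (see Shanthikumar and Yao, 1986). Give each station a Poisson process of rate $s$ with uniform marks in $[0,s]$. A point causes a completion if its mark is below the total speed at the station. Fix in advance the destination of the $m$-th departure from each station.

Suppose that, so far, a policy has had no more departures than the non-idling policy at any station. At a station where the departure counts are equal, it holds no more jobs, so its total speed is no larger. It cannot get ahead at the next point, and induction proves the claim.

The non-idling throughput per station is $\lambda_n=G_{N-1}/G_N$, where $G_m=\sum_{k_1+\dots+k_n=m}\prod_if_s(k_i)$. Fix $\rho\in(\gamma_s,1)$, and let $S_n$ be the sum of $n$ independent copies of the variable $Y$ of Section 4.2. Its law is log-concave and proportional to $(s\rho)^mG_m$.

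If $\lambda_n\ge s\rho$, this law is nonincreasing from $N$ onward. Let $\delta=(\mathbb E[Y]-s)/4>0$. Then
$$
\mathbb P\bigl[|S_n-n\mathbb E[Y]|\le\delta n\bigr]\le\mathbb P[N\le S_n\le N+2\delta n].
$$
By the law of large numbers, the left side tends to $1$ and the right side to $0$. Hence $\lambda_n<s\rho$ for large $n$, and $\limsup_n J^\star/J^{\rm fl}\le\gamma_s$. Corollary 7 gives the reverse inequality. ∎

### C.2 Proof of Proposition 12

Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses (Feige, 1998, Proposition 2.1.2).

**The network.** Create one job and one private station per clause. Create one more station for each pair of complementary literal occurrences. The *stations of an occurrence* are its clause's private station and the at most four pair stations that involve it. All stations have one server, and all completion rates and rewards equal $1$.

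At home, a job is served at its private station, and its action selects one of its three literals. It then enters the state consisting of this literal and its private station. Non-home states have a single action. After a completion in such a state, the job goes home with probability $p=\delta/2$. Otherwise it keeps its literal and moves to a uniformly random station of that occurrence. Assumption 1 holds with $D=1+1/p$.

**Satisfiable formulas.** Let every job always select a true literal. No two jobs ever meet, so $J^\star=N$.

**Unsatisfiable formulas.** Suppose that every assignment violates at least $\delta N$ clauses. Fix a policy and let $\ell=\mathbb E\int_0^T(N-\sum_j\phi_j)\,dt$. Its expected reward is $NT-\ell$. The expected total time that jobs spend at home is at most $\ell+N+pNT$.

At time $t$, take a maximal family of disjoint pairs of non-home jobs that hold complementary literals. Let $m(t)$ be its size. The literals of the other non-home jobs are consistent, so $2m(t)$ plus the number of jobs at home is at least $\delta N$. Therefore
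$$
2\int_0^T\mathbb E[m(t)]\,dt\ge\tfrac12\delta NT-\ell-N.\tag{19}
$$

For each pair, consider the event that both jobs satisfy three conditions: the current task needs at most one more unit of work, the next task is at their common station, and that task needs more than three units. Whatever the policy, this event has conditional probability at least $\kappa=(e^{-3}/20)^2$.

On this event, the two jobs receive at most $1+1+3=5$ units of work during $[t,t+3]$, out of a possible $6$. Hence
$$
\kappa\int_0^{T-3}\mathbb E[m(t)]\,dt\le3\ell .
$$
Together with (19), this gives $\ell\ge\epsilon_1NT-O(N)$ for a constant $\epsilon_1>0$. Thus $J^\star\le(1-\epsilon_1)N$, and any $\epsilon_0<\epsilon_1$ proves the proposition. ∎
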